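\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\renewcommand{\proofname}{\normalfont\scshape Proof}

\begin{document}

\begin{center}
{\Large Optimal double stopping by a lattice argument}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof that the finite horizon problem
$v(S)=\esssup\{E[\psi(\tau_1,\tau_2)\,|\,\F_S],\ \tau_1,\tau_2\geq S\}$
has an optimal pair of stopping times. The reward $\psi$ is a nonnegative
biadmissible family whose expectation is bounded and is continuous along
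monotone sequences in each variable, uniformly in the other. This contains the
existence theorem of Kobylanski, Quenez and Rouy-Mironescu. The time of the
first stop and the index of the coordinate that stops are recorded in one
{\em signed} random variable. The best expected reward is supermodular in this
variable, so the upper limit of a fast maximizing sequence is optimal. No Snell
envelope is needed.
\end{abstract}

\noindent{\bf Key words:} Optimal stopping; optimal double stopping;
lattices; supermodular functions.

\medskip
\noindent{\bf AMS subject classifications:} 60G40.

\section*{Introduction}

An agent chooses two stopping times $\tau_1,\tau_2$, in either order, and
receives a reward $\psi(\tau_1,\tau_2)$. The existence theorem of Kobylanski,
Quenez and Rouy-Mironescu (2010) states that an optimal choice exists when
$\psi$ is a biadmissible family, dominated in $L^p$ for some $p>1$, and
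uniformly right and left continuous in expectation. The purpose of this note is
to prove that theorem more simply.

For one stopping time, the classical method identifies the value function with
the Snell envelope of the reward and passes to the limit in the approximately
optimal times of Maingueneau (1978); see El Karoui (1981). Kobylanski, Quenez
and Rouy-Mironescu extend this theory to families of random variables. They then
reduce the double problem to a single one with a {\em new reward}, study the
regularity of that reward, and solve three single problems. The details are in
their paper of 2011, and the single problem is taken further in Kobylanski and
Quenez (2012). The nonlinear extensions of Li (2019) and of Grigorova, Quenez
and Yuan (2025) follow the same scheme. Its delicate point is the regularity of
the new reward, which is the maximum of two value functions, one for each order
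of stopping.

We work instead with the real numbers
$J(\tau_1,\tau_2)=E[\psi(\tau_1,\tau_2)]$, and we describe the first stop by
\[
x=\pm\,(T-\tau_1\wedge\tau_2),
\]
where $T$ is the horizon and the sign tells which coordinate stops. Which of two
such variables is larger is known at the earlier of the two stops. It follows
that the best expected reward $g(x)$ given the first stop is supermodular. One
elementary lemma, applied twice, then yields the first stop and the second. The
proof uses no supermartingale, no regularity of conditional value functions and
no earlier result on optimal stopping. Conditional expectations enter only in
its last lines. Besides biadmissibility, it requires only that $J$ be bounded
and continuous along monotone sequences in each variable, uniformly in the
other. This is the condition of Kobylanski, Quenez and Rouy-Mironescu (2011,
Definition 2.3), and it follows from the assumptions of 2010.

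Several ingredients are borrowed. Lemma \ref{max} is a sequential form of the
maximum principle for supermodular functions in Milgrom and Roberts (1990),
proved as in a well-known proof of the Hahn decomposition. Lattice methods of
this kind are applied to single stopping times by Carmona, Delarue and Lacker
(2017). Pennanen and Perkki\"o (2018) also avoid the Snell envelope for one
stopping time, using weak compactness. Lemma \ref{conv} is of a type familiar in
the theory of uniform lattices (for which see Weber (1993)), and the pair
$(\alpha_x,\beta_x)$ below has the form of the split stopping times of Bismut
(1979). What we believe to be new is the ordering of first stops by $x$, and the
resulting proof for two stopping times.

Section 1 contains the lattice lemma. The existence theorem is proved in
Sections 2.1 to 2.3. The rest is not needed for that proof: Section 2.4 recovers
the reduction to the new reward and the construction of an optimal pair from it,
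and Section 3 shows by an example that the new reward need not be left
continuous in expectation.

\medskip
Throughout, $T<\infty$ and $(\Omega,\F,(\F_t)_{0\le t\le T},P)$ satisfies the
usual conditions. Relations between random variables, and limits, are understood
almost surely. We write $T_0$ for the set of $[0,T]$-valued stopping times, and
$T_S=\{\theta\in T_0:\theta\ge S\}$ for $S\in T_0$. Three standard facts are used
freely. The set $T_S$ is stable under countable suprema and infima. For
$\sigma,\tau\in T_0$, the events $\{\sigma\le\tau\}$ and $\{\sigma=\tau\}$ lie in
$\F_{\sigma\wedge\tau}$. For $B\in\F_{\sigma\wedge\tau}$, the variable
$\sigma\ind_B+\tau\ind_{B^c}$ is a stopping time.

\section{The one stopping time problem as a lattice problem}

\begin{Lemma}\label{max}
Let $L$ be a nonempty, uniformly bounded set of random variables, stable under
countable suprema and infima. Let $f:L\to\mathbb R$ satisfy $M:=\sup_L f<\infty$
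and
\begin{itemize}
\item[(a)] $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$ for all $x,y\in L$
($f$ is {\em supermodular});
\item[(b)] $f(x)\ge\limsup_n f(x_n)$ for every monotone sequence $(x_n)$ in $L$
with limit $x$.
\end{itemize}
Then $f$ attains its maximum. More precisely, if $f(x_n)\ge M-2^{-n}$ for all
$n$, then $f(\limsup_n x_n)=M$.
\end{Lemma}

\begin{proof}
Since $f(x\wedge y)\le M$, (a) gives $M-f(x\vee y)\le (M-f(x))+(M-f(y))$. Hence
$f(x_n\vee\dots\vee x_m)\ge M-2^{1-n}$ for $m\ge n$. Letting $m\to\infty$, we get
$f(\sup_{k\ge n}x_k)\ge M-2^{1-n}$ by (b). Now let $n\to\infty$ and use (b) again.
\end{proof}

\begin{Remark}
Let $\{\phi(\theta),\ \theta\in T_0\}$ be nonnegative random variables with
bounded expectations, such that $\phi(\theta)=\phi(\theta')$ on
$\{\theta=\theta'\}$. Then $f(\theta)=E[\phi(\theta)]$ satisfies (a) with
equality, so $f$ has a maximum on $T_S$ as soon as (b) holds. These are the
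conditions for existence in Kobylanski and Quenez (2012).
\end{Remark}

\section{The problem with two stopping times}

\begin{Definition}
A family $\{\psi(\sigma,\tau),\ \sigma,\tau\in T_0\}$ is {\em biadmissible} if
\begin{itemize}
\item[1)] each $\psi(\sigma,\tau)$ is nonnegative and
$\F_{\sigma\vee\tau}$-measurable;
\item[2)] $\psi(\sigma,\tau)=\psi(\sigma',\tau')$ on
$\{\sigma=\sigma',\ \tau=\tau'\}$.
\end{itemize}
\end{Definition}

Let $\psi$ be biadmissible. For a pair $\pi=(\tau_1,\tau_2)\in T_0^2$ and for
$S\in T_0$, put
\[
J(\pi)=E[\psi(\pi)],\qquad v(S)=\esssup_{\pi\in T_S^2}E[\psi(\pi)\,|\,\F_S].
\]
In Sections 2.1 to 2.3 we suppose that $J$ is bounded. Property 2) gives the
following {\em exchange identity}. If four pairs of stopping times satisfy
$(\pi_3,\pi_4)=(\pi_1,\pi_2)$ on some event and $(\pi_3,\pi_4)=(\pi_2,\pi_1)$ on
its complement, then
\begin{equation}\label{exch}
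J(\pi_3)+J(\pi_4)=J(\pi_1)+J(\pi_2).
\end{equation}

\subsection{Reduction to a problem on a lattice}

Fix $S\in T_0$. For a real random variable $x$, with positive and negative parts
$x^+$ and $x^-$, put
\[
\alpha_x=T-x^+,\qquad \beta_x=T-x^-,\qquad
\theta_x=\alpha_x\wedge\beta_x=T-|x|,
\]
and let $L=\{x:\ \alpha_x,\beta_x\in T_S\}$. This set contains $0$ and is
uniformly bounded. As $\alpha_x$ and $\beta_x$ are continuous monotone functions
of $x$, the set $L$ inherits from $T_S$ its stability under countable suprema
and infima.

For $x\in L$ and $\rho\in T_{\theta_x}$, define a pair in $T_S^2$ by
\[
\pi(x,\rho)=(\alpha_x\wedge\rho,\ \beta_x\wedge\rho)=
\begin{cases}
(\theta_x,\rho)&\text{on }\{x\ge0\},\\
(\rho,\theta_x)&\text{on }\{x\le0\}.
\end{cases}
\]
Every $(\tau_1,\tau_2)\in T_S^2$ has this form. Indeed, with
$A=\{\tau_1\le\tau_2\}$, take $\rho=\tau_1\vee\tau_2$ and
$x=(T-\tau_1)\ind_A-(T-\tau_2)\ind_{A^c}$; then
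$\alpha_x=\tau_1\ind_A+T\ind_{A^c}$ and $\beta_x=T\ind_A+\tau_2\ind_{A^c}$ belong
to $T_S$. Therefore the function
\begin{equation}\label{g}
g(x)=\sup_{\rho\in T_{\theta_x}}J(\pi(x,\rho))
\qquad\text{satisfies}\qquad \sup_L g=\sup_{T_S^2}J .
\end{equation}

\begin{Proposition}\label{super}
The function $g$ is supermodular on $L$.
\end{Proposition}

\begin{proof}
Let $x,y\in L$ and $\eta=\theta_x\wedge\theta_y=T-(|x|\vee|y|)$. Two real numbers
satisfy $a\ge b$ if and only if $|a|\vee|b|$ equals $a^+$ or $b^-$. Hence
\[
B:=\{x\ge y\}=\{\alpha_x=\eta\}\cup\{\beta_y=\eta\}\in\F_\eta .
\]
Let $\rho\in T_{\theta_x}$ and $\rho'\in T_{\theta_y}$. Both are at least $\eta$,
so $\rho_1=\rho\ind_B+\rho'\ind_{B^c}$ and $\rho_2=\rho'\ind_B+\rho\ind_{B^c}$ are
stopping times. The couples $(x\vee y,\rho_1)$ and $(x\wedge y,\rho_2)$ equal
$(x,\rho)$ and $(y,\rho')$ on $B$, and the same couples in the opposite order on
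$B^c$. Thus $\rho_1\ge\theta_{x\vee y}$, $\rho_2\ge\theta_{x\wedge y}$, and by
(\ref{exch})
\begin{align*}
J(\pi(x,\rho))+J(\pi(y,\rho'))
&=J(\pi(x\vee y,\rho_1))+J(\pi(x\wedge y,\rho_2))\\
&\le g(x\vee y)+g(x\wedge y).
\end{align*}
Take the supremum over $\rho$ and $\rho'$.
\end{proof}

\subsection{Regularity of the reduced problem}

Consider the pseudometric on $T_0$ given by
\[
d(\sigma,\sigma')=\sup_{\tau\in T_0}|J(\sigma,\tau)-J(\sigma',\tau)|
+\sup_{\tau\in T_0}|J(\tau,\sigma)-J(\tau,\sigma')| .
\]
For all $\sigma,\sigma',\tau,\tau',\eta\in T_0$,
\begin{align}
|J(\sigma,\tau)-J(\sigma',\tau')|&\le d(\sigma,\sigma')+d(\tau,\tau'),\label{lip}\\
d(\sigma,\sigma')&\le d(\sigma\vee\eta,\sigma'\vee\eta)
+d(\sigma\wedge\eta,\sigma'\wedge\eta).\label{cut}
\end{align}
The first inequality is immediate. For the second, (\ref{exch}) gives
$J(\sigma,\tau)=J(\sigma\vee\eta,\tau)+J(\sigma\wedge\eta,\tau)-J(\eta,\tau)$.
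Subtract the same identity for $\sigma'$, and argue likewise in the other
variable.

\begin{Definition}
The biadmissible family $\psi$ satisfies condition {\rm(H)} if $J$ is bounded and
$d(\theta_n,\theta)\to0$ for every monotone sequence $(\theta_n)$ in $T_0$ with
limit $\theta$.
\end{Definition}

\begin{Remark}\label{hyp}
Kobylanski, Quenez and Rouy-Mironescu (2010) assume that
$E[\esssup_\pi\psi(\pi)^p]<\infty$ for some $p>1$, and that
\[
E\Big[\esssup_{\tau\in T_0}|\psi(\theta_n,\tau)-\psi(\theta,\tau)|\Big]
+E\Big[\esssup_{\tau\in T_0}|\psi(\tau,\theta_n)-\psi(\tau,\theta)|\Big]\to0
\]
when $\theta_n\downarrow\theta$ or $\theta_n\uparrow\theta$. The first assumption
bounds $J$, and the displayed quantity is at least $d(\theta_n,\theta)$. So their
assumptions imply {\rm(H)}.
\end{Remark}

\begin{Lemma}\label{conv}
Under {\rm(H)}, $d(\theta_n,\theta)\to0$ for every sequence $(\theta_n)$ in $T_0$
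that converges to $\theta$, monotone or not.
\end{Lemma}

\begin{proof}
By (\ref{cut}) with $\eta=\theta$, we may suppose that $\theta_n\ge\theta$ for all
$n$, or that $\theta_n\le\theta$ for all $n$. We treat the first case; the second
follows by reversing the order. If the claim fails, then after extraction
$d(\theta_n,\theta)>\varepsilon>0$ for all $n$. Put
$\eta_m=\sup_{k\ge m}\theta_k$, so that $\eta_m\downarrow\theta$. For fixed $n$
we have $\theta_n\vee\eta_m\downarrow\theta_n$, so by (H),
$d(\theta_n\vee\eta_m,\theta)>\varepsilon$ for $m$ large. We can thus choose
$n_1<n_2<\cdots$ such that $\gamma_k=\theta_{n_k}\vee\eta_{n_{k+1}}$ satisfies
$d(\gamma_k,\theta)>\varepsilon$. But $\eta_{n_{k+1}}\le\gamma_k\le\eta_{n_k}$,
so $\gamma_k\downarrow\theta$, which contradicts (H).
\end{proof}

\begin{Proposition}\label{usc}
Under {\rm(H)}, if $x_n\to x$ in $L$, then $g(x)\ge\limsup_n g(x_n)$.
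\end{Proposition}

\begin{proof}
Write $\theta_n=\theta_{x_n}$ and $\theta=\theta_x$. Choose
$\rho_n\in T_{\theta_n}$ with $J(\pi(x_n,\rho_n))\ge g(x_n)-1/n$, and put
\begin{gather*}
(\sigma_n,\tau_n)=\pi(x_n,\rho_n),\qquad
(\sigma'_n,\tau'_n)=\pi(x,\rho_n\vee\theta),\\
\eta_n=(\alpha_{x_n}\vee\alpha_x)\wedge(\beta_{x_n}\vee\beta_x).
\end{gather*}
The stopping times $\eta_n$ converge to $\alpha_x\wedge\beta_x=\theta$. Moreover
$\eta_n=\theta_n\vee\theta$ on $\{x_nx>0\}$, and $\eta_n=T$ elsewhere. It follows
that
\[
\sigma_n\vee\eta_n=\sigma'_n\vee\eta_n,\qquad
\tau_n\vee\eta_n=\tau'_n\vee\eta_n .
\]
Indeed, this is trivial where $\eta_n=T$. Where $x_n$ and $x$ are both positive,
the two pairs are $(\theta_n,\rho_n)$ and $(\theta,\rho_n\vee\theta)$, and the
common values are $\theta_n\vee\theta$ and $\rho_n\vee\theta$. Where both are
negative, the coordinates are interchanged.

So (\ref{cut}) gives
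$d(\sigma_n,\sigma'_n)\le d(\sigma_n\wedge\eta_n,\sigma'_n\wedge\eta_n)$. The last
two stopping times lie between $\theta_n\wedge\theta$ and $\eta_n$, hence converge
to $\theta$. By Lemma \ref{conv}, $d(\sigma_n,\sigma'_n)\to0$, and in the same way
$d(\tau_n,\tau'_n)\to0$. The result follows, since by (\ref{lip})
\[
g(x)\ge J(\sigma'_n,\tau'_n)\ge
g(x_n)-1/n-d(\sigma_n,\sigma'_n)-d(\tau_n,\tau'_n).\qedhere
\]
\end{proof}

\subsection{Existence of an optimal pair}

\begin{Theorem}[Existence]\label{main}
Let $\psi$ be a biadmissible family satisfying {\rm(H)}, for instance one
satisfying the assumptions of Remark \ref{hyp}. For each $S\in T_0$ there exist
$\tau_1^*,\tau_2^*\in T_S$ such that
\[
v(S)=E[\psi(\tau_1^*,\tau_2^*)\,|\,\F_S].
\]
\end{Theorem}

\begin{proof}
\underline{Step 1:} By Propositions \ref{super} and \ref{usc} and Lemma
\ref{max}, $g$ has a maximizer $x\in L$.

\smallskip\noindent
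\underline{Step 2:} On $T_{\theta_x}$, the function
$\rho\mapsto J(\alpha_x\wedge\rho,\beta_x\wedge\rho)$ satisfies (a) by
(\ref{exch}), and (b) by (\ref{lip}) and (H). By Lemma \ref{max} it has a
maximizer $\rho$. By (\ref{g}), the pair $\pi^*=\pi(x,\rho)$ maximizes $J$ on
$T_S^2$.

\smallskip\noindent
\underline{Step 3:} Let $\pi\in T_S^2$ and $C\in\F_S$. The pair
$\pi\ind_C+\pi^*\ind_{C^c}$ lies in $T_S^2$, and comparing it with $\pi^*$ gives
$E[\ind_C\psi(\pi)]\le E[\ind_C\psi(\pi^*)]$. As $C$ is arbitrary,
$E[\psi(\pi)\,|\,\F_S]\le E[\psi(\pi^*)\,|\,\F_S]$. So we may take
$(\tau_1^*,\tau_2^*)=\pi^*$.
\end{proof}

\subsection{Computation by means of the new reward}

For completeness, we recover the reduction formula and the construction of an
optimal pair, both due to Kobylanski, Quenez and Rouy-Mironescu (2010). Their
new reward is $\phi(\theta)=u_1(\theta)\vee u_2(\theta)$, where
\[
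u_1(\theta)=\esssup_{\rho\in T_\theta}E[\psi(\rho,\theta)\,|\,\F_\theta],\qquad
u_2(\theta)=\esssup_{\rho\in T_\theta}E[\psi(\theta,\rho)\,|\,\F_\theta].
\]
The proof of the next statement is a condensed form of theirs.

\begin{Theorem}[Reduction]\label{red}
For every biadmissible $\psi$ and every $S\in T_0$,
\[
v(S)=\esssup_{\theta\in T_S}E[\phi(\theta)\,|\,\F_S].
\]
\end{Theorem}

\begin{proof}
For $\theta\in T_S$, let
$Q_\theta=\{(\tau_1,\tau_2)\in T_0^2:\ \tau_1\wedge\tau_2=\theta\}$. Its elements
are exactly the pairs $(\theta,\rho)\ind_A+(\rho,\theta)\ind_{A^c}$ with
$A\in\F_\theta$ and $\rho\in T_\theta$. Hence
$\phi(\theta)=\esssup_{\pi\in Q_\theta}E[\psi(\pi)\,|\,\F_\theta]$. Two elements
of $Q_\theta$ can be pasted along any event of $\F_\theta$, so this family of
conditional expectations is stable under pairwise maxima. Its essential supremum
is therefore the limit of a nondecreasing sequence of its members (Neveu (1975),
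Proposition VI-1-1). By monotone convergence,
\begin{equation}\label{fibre}
E[\phi(\theta)\,|\,\F_S]=\esssup_{\pi\in Q_\theta}E[\psi(\pi)\,|\,\F_S].
\end{equation}
Finally, $T_S^2$ is the union of the sets $Q_\theta$, $\theta\in T_S$.
\end{proof}

Suppose now that (H) holds, and let $\theta\in T_0$. Lemma \ref{max}, applied to
$J(\cdot,\theta)$ and $J(\theta,\cdot)$ on $T_\theta$, and the argument of Step 3
show that $u_1(\theta)$ and $u_2(\theta)$ are attained, say at $\rho_1$ and
$\rho_2$. With $B=\{u_1(\theta)\le u_2(\theta)\}$, the pair
\[
\pi_\theta=(\theta,\rho_2)\ind_B+(\rho_1,\theta)\ind_{B^c}\in Q_\theta
\qquad\text{satisfies}\qquad
E[\psi(\pi_\theta)\,|\,\F_\theta]=\phi(\theta).
\]

\begin{Proposition}
Assume {\rm(H)}. Let $S\in T_0$,
$\mathcal T=\{\theta\in T_S:\ v(\theta)=\phi(\theta)\}$ and
$\theta^*=\essinf\mathcal T$. Then $\theta^*\in T_S$ and
\[
v(S)=E[\phi(\theta^*)\,|\,\F_S]=E[\psi(\pi_{\theta^*})\,|\,\F_S].
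\]
\end{Proposition}

\begin{proof}
Call $\gamma\in T_S$ {\em good} if $Q_\gamma$ contains a maximizer $\pi$ of $J$
on $T_S^2$. Good times exist by Theorem \ref{main}. They belong to $\mathcal T$,
because Step 3 at time $\gamma$ gives
$v(\gamma)=E[\psi(\pi)\,|\,\F_\gamma]\le\phi(\gamma)\le v(\gamma)$.

If $\gamma$ is good and $\theta\in\mathcal T$, then $\gamma\wedge\theta$ is good.
Indeed, with $C=\{\theta<\gamma\}$, put
$\pi'=\pi_\theta\ind_C+\pi\ind_{C^c}\in Q_{\gamma\wedge\theta}$ and
$\pi''=\pi\ind_C+\pi_\theta\ind_{C^c}\in T_\theta^2$. Then
$J(\pi'')\le E[v(\theta)]=J(\pi_\theta)$, so $J(\pi')\ge J(\pi)$ by (\ref{exch}).

Since $\theta^*$ is the infimum of a countable subset of $\mathcal T$, there are
good times $\gamma_n\downarrow\theta^*$. Hence there are maximizers $x_n$ of $g$
with $|x_n|=T-\gamma_n$. By Lemma \ref{max}, $x=\limsup_n x_n$ maximizes $g$, and
$|x|=T-\theta^*$. By Step 2, $\theta^*$ is good. Step 3 and (\ref{fibre}) give
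the first equality, and the definition of $\pi_{\theta^*}$ gives the second.
\end{proof}

\section{Example: a new reward with a jump in expectation}

Let $T=2$ and let $\Omega$ consist of two points of probability $1/2$. Let $D$ be
the event formed by one of them. Take $\F_t$ trivial for $t<1$ and
$\F_t=\sigma(D)$ for $t\ge1$, and put
\[
\psi(\tau_1,\tau_2)=(\tau_1-1)^+\ind_D+(\tau_2-1)^+\ind_{D^c}.
\]
This family is biadmissible, bounded and pathwise Lipschitz, so it satisfies the
assumptions of Remark \ref{hyp}. It is always best to delay the remaining stop
until time $2$. For $t<1$ this gives $u_1(t)=u_2(t)=1/2$, whereas
$u_1(1)=\ind_D$ and $u_2(1)=\ind_{D^c}$. Thus
\[
E[\phi(t)]=1/2\quad\text{for }t<1,\qquad E[\phi(1)]=1 .
\]
So $\phi$ is not left continuous in expectation. The left continuity asserted in
Section 2.2 of the arXiv version of Kobylanski, Quenez and Rouy-Mironescu (2010),
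and used in the existence proof there, therefore fails in general. As Sections
2.3 and 2.4 above show, their existence theorem and their construction of an
optimal pair are nevertheless correct.

\end{document}
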